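\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts}
\usepackage{paralist}
\usepackage{xspace}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newcommand{\pb}{{\sc MSE}\xspace}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\mainmatter

\title{A short proof of the approximation scheme\\
for egalitarian colocation\\ with a fixed number of task types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tasks that share a machine in a data center slow each other down. In the side-effects model of Pascual and Rzadca, every task has a size and a type, and a matrix of coefficients says how much each type disturbs each other type. They gave a polynomial-time approximation scheme (PTAS) for minimizing the largest cost of a task, for a fixed number of types and a fixed matrix with positive diagonal.

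We give a simpler proof of this theorem. We put the tasks into a constant number of queues and compute the best allocation in which the machines, one after another, take tasks from the heads of the queues. A single rearrangement of an optimal allocation shows that this loses little. The proof needs no rounded instance, containers, machine configurations or search for the optimal cost.

With different queues, the same argument gives a PTAS for a fixed number of types when the coefficients are arbitrary nonnegative numbers given in the input.
\end{abstract}

\section{Introduction}

A data center runs many tasks on each of its machines. How much a task suffers from its neighbors depends on how large they are, and also on what they do: two databases may compete for a disk that a numerical computation hardly touches. A resource manager therefore has to decide which kinds of tasks to put together, in addition to balancing the load.

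The side-effects model of Pascual and Rzadca~\cite{PR15} describes a task by a \emph{size} and one of $T$ \emph{types}. Each unit of load of type $s$ adds $\alpha_{s,t}$ to the cost of every task of type $t$ on the same machine. The egalitarian objective is to minimize the largest cost of a task. For one type this is makespan minimization, $P||C_{\max}$. The central theorem of~\cite{PR17} (Propositions~3 and~4 there) is that the problem has a PTAS when $T$ and the coefficients are constants and all $\alpha_{t,t}$ are positive. The matrix need not be symmetric or have a unit diagonal.

The proof in~\cite{PR17} follows Hochbaum and Shmoys~\cite{HS87}. For a target cost, it builds a second instance by rounding the long tasks, gluing the short ones into containers and deleting some of the containers. It solves that instance by enumerating machine configurations. It then has to translate schedules between the two instances in both directions. This is delicate, because even a tiny task can be very expensive on a machine where its type was absent.

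In this paper we keep the instance and restrict the order in which tasks are handed out. The algorithm compares allocations by their true costs, so there is nothing to translate back. Our results are the following.
\begin{inparaenum}[(1)]
\item We prove the theorem of~\cite{PR17}, under the same assumptions, by one rearrangement and one recurrence (Section~\ref{sec:ptas}).
\item We compare the two proofs, and show that ours avoids a step at which the algorithm in the arXiv version of~\cite{PR17} can miss its guarantee (Section~\ref{sec:compare}).
\item We extend the theorem to arbitrary nonnegative coefficients given in the input, still for fixed $T$ (Section~\ref{sec:arbitrary}).
\end{inparaenum}
For completeness we first reprove the hardness results of~\cite{PR17}, which explain why $T$ is fixed (Section~\ref{sec:hard}). The PTAS does not depend on them.

\section{Colocation with Side Effects: The Model}\label{sec:model}

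There are $n$ tasks $J=\{1,\dots,n\}$ and $m$ identical machines $M_1,\dots,M_m$. We may assume $m\le n$. Task $j$ has a size $p_j\in\mathbb{N}$ and a type $t_j\in\{1,\dots,T\}$. Each ordered pair of types has a coefficient $\alpha_{s,t}\ge 0$. For $S\subseteq J$ and a type $t$, let
\[
p(S)=\sum_{j\in S}p_j,\qquad
c_t(S)=\sum_{j\in S}\alpha_{t_j,t}\,p_j,\qquad
c(S)=\max_{i\in S}c_{t_i}(S),
\]
with $c(\emptyset)=0$. On a machine that runs $S$, a task of type $t$ has cost $c_t(S)$. Note that $c(S)$ takes into account only the types that occur in $S$.

An \emph{allocation} is a partition $(S_1,\dots,S_m)$ of $J$, with empty parts allowed; machine $M_h$ runs $S_h$. Its cost is $\max_h c(S_h)$. The problem \pb ({\sc MinMaxCost with Side Effects}) asks for an allocation of minimum cost, and $\OPT$ denotes this minimum.

We write $p_{\max}$ for the largest size, $\alpha_{\max}$ for the largest coefficient, and $\beta=\min_t\alpha_{t,t}$. The largest task contributes to its own cost, so
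\begin{equation}\label{eq:lb}
\OPT\ \ge\ \beta\,p_{\max}.
\end{equation}
Running times count arithmetic operations and comparisons. For rational coefficients, all numbers that we compute have polynomial length.

\section{Hardness when $T$ is part of the input}\label{sec:hard}

The next statement covers Propositions~1 and~2 of~\cite{PR17}, and the reductions are variants of the ones given there. Both source problems are NP-complete~\cite{GJ79}.

\begin{proposition}\label{prop:hard}
Consider \pb with unit sizes, with $\alpha_{t,t}=1$ for all $t$, and with $T$ and the coefficients in the input. For $m=3$ it is strongly NP-hard, and it has no polynomial-time $r$-approximation for any constant $r>1$ unless $P=NP$. For $m=2$ its decision version is NP-complete.
\end{proposition}

\begin{proof}
In both reductions every task has its own type, and off-diagonal coefficients that we do not mention are $0$.

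For $m=3$ we may take $r$ to be an integer. Given a graph, create a task for each vertex, and let $\alpha_{u,v}=r$ when $u$ and $v$ are adjacent. An allocation costs $1$ if it is a proper $3$-coloring, and at least $r+1$ otherwise. So an $r$-approximation decides {\sc 3-Colorability}. All numbers are bounded by a constant, so the hardness is strong.

For $m=2$, take an instance $a_1,\dots,a_q$ of {\sc Partition} with sum $2B$. Create tasks $1,\dots,q,u,v$, with $\alpha_{j,u}=\alpha_{j,v}=a_j$ for $j\le q$ and $\alpha_{u,v}=B+1$. An allocation costs at most $B+1$ exactly when it separates $u$ from $v$ and the $a_j$ on each machine sum to $B$. Membership in NP is clear.\qed
\end{proof}

\section{Approximation when $T$ is fixed}

Throughout this section $k\ge1$ is a fixed integer and $\eps=1/(2k)$. We look for an allocation of cost at most $(1+2\eps)\OPT=(1+1/k)\OPT$.

\subsection{A PTAS for constant coefficients}\label{sec:ptas}

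Assume that $\beta>0$, and define the constants
\[
\rho=T\alpha_{\max}/\beta,\qquad
L=\lceil\log_{1+\eps}(\rho/\eps)\rceil,\qquad
K=T(L+1).
\]

\begin{algorithm}[tb]
\For{$j\in J$}{
  $\ell=$ the largest number in $\{0,\dots,L\}$ with $p_j\le p_{\max}/(1+\eps)^{\ell}$\;
  append $j$ to queue $(t_j,\ell)$\;
}
\lForEach{front $D$}{$F_1(D)=c(D)$}
\For{$h=2$ \KwTo $m$}{
  \ForEach{front $D$}{
    $F_h(D)=\min_{\text{fronts }D'\subseteq D}\ \max\{F_{h-1}(D'),\ c(D\setminus D')\}$\;
  }
}
\Return an allocation of cost $F_m(J)$, found by following the minimizers\;
\caption{A PTAS for \pb with constant $T$ and $\rho$}\label{alg:ptas}
\end{algorithm}

Algorithm~\ref{alg:ptas} distributes the tasks among at most $K$ queues, each of a single type. A queue $(t,\ell)$ with $\ell<L$ is called \emph{long}: the sizes of its tasks are within a factor $1+\eps$ of each other. The at most $T$ queues $(t,L)$ are called \emph{short}: their tasks have size at most $\eps p_{\max}/\rho$.

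A \emph{front} is a set of tasks that consists of a prefix, possibly empty, of each queue. An allocation $(R_1,\dots,R_m)$ is \emph{FIFO} if $R_1\cup\dots\cup R_h$ is a front for every $h$. In other words, the machines take their tasks in turn from the heads of the queues. By induction on $h$, the value $F_h(D)$ is the least cost of a FIFO allocation of $D$ to $M_1,\dots,M_h$: the first $h-1$ machines take some front $D'\subseteq D$, and $M_h$ takes the rest. Thus the algorithm returns a cheapest FIFO allocation.

\begin{proposition}\label{prop:ratio}
If $\beta>0$, Algorithm~\ref{alg:ptas} returns an allocation of cost at most $(1+1/k)\OPT$.
\end{proposition}

\begin{proof}
It suffices to turn an optimal allocation $(S_1,\dots,S_m)$ into a FIFO allocation $(R_1,\dots,R_m)$ that meets the bound. For $h=1,\dots,m$ in turn, machine $M_h$ skips every queue that is disjoint from $S_h$. From the head of each other queue $Q$ it takes tasks as follows (in formulas, $Q$ always means the initial content of the queue).
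\begin{itemize}
\item \emph{By count}, if $Q$ is long: it takes the next $|S_h\cap Q|$ tasks.
\item \emph{By load}, if $Q$ is short: it takes tasks until their total size exceeds $p(S_h\cap Q)$ or none is left.
\end{itemize}
Every task is taken. For the first rule, the counts add up to $|Q|$. For the second, if a task of $Q$ were left over, each machine that does not skip $Q$ would have taken a load greater than $p(S_h\cap Q)$, and together they would have taken more than $p(Q)$.

The first rule replaces tasks one for one by tasks at most $1+\eps$ times as large. Under the second rule only the last task taken can cross the limit. Hence
\begin{align}
p(R_h\cap Q)&\le(1+\eps)\,p(S_h\cap Q) &&\text{(by count)},\label{eq:count}\\
p(R_h\cap Q)&\le p(S_h\cap Q)+\max_{j\in Q}p_j &&\text{(by load)}.\label{eq:load}
\end{align}

Now consider a task of $R_h$, of type $t$. Machine $M_h$ did not skip its queue, so $S_h$ also contains a task of type $t$, and therefore $c_t(S_h)\le\OPT$. Multiply the inequality for each queue by $\alpha_{s,t}$, where $s$ is the type of the queue, and add up. As there are at most $T$ short queues, the cost of the task is
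\begin{align*}
c_t(R_h)&\le(1+\eps)\,c_t(S_h)+T\alpha_{\max}\cdot\eps p_{\max}/\rho\\
&\le(1+\eps)\OPT+\eps\beta p_{\max}\ \le\ (1+2\eps)\OPT,
\end{align*}
where the last step uses~\eqref{eq:lb}.\qed
\end{proof}

\begin{proposition}\label{prop:time}
For constant $T$, $\rho$ and $k$, Algorithm~\ref{alg:ptas} takes time $O(n^{2K+1})$, where $K=O(Tk\log(2\rho k))$.
\end{proposition}

\begin{proof}
A front is given by at most $K$ prefix lengths, so there are at most $(n+1)^K$ fronts. Once the prefix sums of the sizes in each queue are stored, $c(D\setminus D')$ takes constant time to evaluate. Each of the at most $m\le n$ rounds examines at most $(n+1)^{2K}$ pairs of fronts. The bound on $K$ follows from $\ln(1+\eps)\ge\eps/2$.\qed
\end{proof}

This completes the proof of the theorem.

\subsection{Comparison with the original scheme}\label{sec:compare}

\subsubsection{The guarantee.}
The scheme of~\cite{PR17} receives a target $C$. It must either return an allocation of cost at most $(1+1/k)C$ or certify that $\OPT>C$. (The ``if and only if'' of Proposition~3 there has to be read in this way, since an exact test of $\OPT\le C$ is NP-hard.) To obtain this form, run Algorithm~\ref{alg:ptas} once. If its output costs more than $(1+1/k)C$, then $\OPT>C$ by Proposition~\ref{prop:ratio}.

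\subsubsection{The running time.}
The bound in~\cite{PR17} is $O(n^{T(\gamma k)^2})$ for each target, with $\gamma=T\alpha_{\max}(2+1/\beta)$. It counts task sizes only up to $C$, which presupposes $\beta\ge1$. This can always be arranged by scaling the matrix, which leaves $\rho$ unchanged, and then $\gamma\ge3\rho$. Bernoulli's inequality gives $\log_{1+\eps}(\rho/\eps)\le4\rho k^2-2k$, so $L+1<4\rho k^2$. As $\rho\ge1$, our exponent is the smaller one:
\[
2K+1\ <\ 8T\rho k^2+1\ \le\ 9T\rho^2k^2\ \le\ T(\gamma k)^2 .
\]

\subsubsection{Why machines skip queues.}
Algorithm~1 in the arXiv version of~\cite{PR17} deletes $m$ containers of each type, of size at most $C/(\gamma k)$ each. Later it gives one back to every machine, even if that type was absent there. The analysis bounds the extra cost for the tasks already on the machine, but not the cost of the newcomers.

The latter can be too large. Let $T=2$, $m=3$, $\alpha_{1,1}=\alpha_{2,2}=1$ and $\alpha_{1,2}=\alpha_{2,1}=2$, so that $\gamma=12$. Take two tasks of type~1 and size $C=(12k)^2$, and $36k$ unit tasks of type~2. Giving the unit tasks a machine of their own shows that $\OPT=C$. The unit tasks form three containers, and all three are deleted. The two long tasks go to different machines. Each machine then receives one container, which is replaced by at most $24k$ unit tasks. So some unit task joins a long task, and its cost exceeds $2C\ge(1+1/k)C$.

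In Proposition~\ref{prop:ratio} this cannot happen, because no machine acquires a new type.

\subsection{A PTAS for arbitrary coefficients}\label{sec:arbitrary}

The rearrangement also removes the assumptions on the coefficients. We now measure a task by its effect on each type, rather than by its size.

\begin{proposition}\label{prop:arbitrary}
For constant $T$ and $k$, and arbitrary coefficients $\alpha_{s,t}\ge0$ given in the input, an allocation of cost at most $(1+1/k)\OPT$ can be found in time $n^{O(T^2k\log(2Tk))}$.
\end{proposition}

\begin{proof}
Redefine $L=\lceil\log_{1+\eps}(T(T+1)/\eps)\rceil$ and $K=T(T(L+1)+1)$. List the tasks by type, and by size within each type. There are at most $n^K$ ways to cut this list into at most $K$ intervals, each of a single type. For each way, use the intervals as queues and compute a cheapest FIFO allocation as before. Return the best allocation found. This takes time $O(n^{3K+1})$. It remains to exhibit one good cutting, and to do so we may use the value $\OPT$.

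Let $\theta_\ell=\OPT/(1+\eps)^\ell$ for $\ell=0,\dots,L$. For a task $j$ of type $s$, consider the $T(L+1)$ tests ``$\alpha_{s,t}\,p_j\le\theta_\ell$'', one for each pair $(t,\ell)$. Put two tasks of type $s$ in the same queue if they pass the same tests. Each test is monotone in $p_j$, so every type is cut into at most $T(L+1)+1$ intervals, as required.

Call a queue of type $s$ \emph{narrow} if its tasks satisfy $\theta_{\ell+1}<\alpha_{s,t}\,p_j\le\theta_\ell$ for some $t$ and some $\ell<L$. The sizes in such a queue are within a factor $1+\eps$ of each other. Call the other queues \emph{wide}. For a wide queue $Q$ of type $s$ and any type $t$,
\begin{equation}\label{eq:wide}
\alpha_{s,t}\,p_j>\OPT\ \text{ for all }j\in Q,
\qquad\text{or}\qquad
\alpha_{s,t}\,p_j\le\theta_L\ \text{ for all }j\in Q.
\end{equation}
A wide queue is thus determined by its type and by the results of the $T$ monotone tests with $\ell=0$. So there are at most $T(T+1)$ wide queues.

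Rearrange an optimal allocation as in the proof of Proposition~\ref{prop:ratio}, serving narrow queues by count and wide queues by load. Again every task is taken, and \eqref{eq:count} and~\eqref{eq:load} hold. Suppose that $R_h$ contains a task of type $t$. As before, $c_t(S_h)\le\OPT$. If $M_h$ does not skip a wide queue $Q$ of type $s$, there is a task $j\in S_h\cap Q$, and $\alpha_{s,t}\,p_j\le c_t(S_h)\le\OPT$. So the second case of~\eqref{eq:wide} holds, and the last term of~\eqref{eq:load} adds at most $\theta_L$ to the cost. Therefore
\[
c_t(R_h)\ \le\ (1+\eps)\,c_t(S_h)+T(T+1)\,\theta_L\ \le\ (1+2\eps)\OPT,
\]
which is the claimed bound.\qed
\end{proof}

\section{Related Work}

{\em The side-effects model.}
Pascual and Rzadca introduced the model with the objective of minimizing the sum of the costs~\cite{PR15}. Their algorithms for that objective already assign the tasks of each type to the machines in order of size. The problem \pb, its hardness and the theorem of Section~\ref{sec:ptas} are from~\cite{PR17}. A journal version~\cite{PR19} also presents a PTAS. We have not had access to its full text, and Section~\ref{sec:compare} concerns only the arXiv version of~\cite{PR17}. We know of no earlier proof of Proposition~\ref{prop:arbitrary}.

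{\em Approximation schemes for load balancing.}
Our ingredients are classical. Separating short tasks from a constant number of classes of long ones goes back, for $P||C_{\max}$, to Hochbaum and Shmoys~\cite{HS87}. Alon et al.~\cite{AAWY98} describe the short tasks on a machine by their total load. Filling such a load greedily, with one task of overflow, is standard; see for instance Schwarz~\cite{Sch10}. Hochbaum and Shmoys~\cite{HS88} and Epstein and Sgall~\cite{ES04} find schedules as paths in a graph with one layer per machine, whose vertices describe rounded sets of tasks. These are the closest algorithms to ours. Buchem et al.~\cite{BRVW20} group tasks relative to $p_{\max}$ without rounding them, and obtain an additive guarantee through a mixed-integer relaxation and local search. Our simplification comes from using the classes only to fix an order. The states of the dynamic program are then actual sets of tasks, and the greedy filling occurs only in the analysis.

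{\em Dynamic programming over prefixes.}
A recurrence over the initial sets of a partial order is an old tool in assembly-line balancing~\cite{HKS63}. Ours is the case of a constant number of chains. Bampis et al.~\cite{BEFMX26} use a similar recurrence for min-max partitioning when a nearly correct order of the tasks is supplied as a prediction.

{\em Vector scheduling.}
A task can be viewed as the vector $(\alpha_{t_j,t}\,p_j)_t$, and vector scheduling has a PTAS in fixed dimension~\cite{CK04,BW12}. That objective counts every coordinate on every machine, while \pb counts only the coordinates of the types present. So these schemes do not apply directly.

\section{Conclusion}

For a fixed number of types and a fixed accuracy, some near-optimal allocation serves a constant number of queues in order, and the best such allocation is found by an elementary recurrence. This proves the PTAS theorem of Pascual and Rzadca and shows that the coefficients need not be constant. By Proposition~\ref{prop:hard}, the assumption on the number of types cannot be dropped as well, unless $P=NP$. As in the original scheme, the degree of the polynomial grows with the accuracy, so the algorithm is not meant for instances of data center size.

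\end{document}
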